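# Ordered Principal Components from the Timing of a Squared-Variance Network

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Hebbian networks for *principal component analysis* (PCA) are usually divided into two kinds. Those whose outputs all obey the same rule find the principal subspace, in an arbitrary basis (Oja, 1989). Those which find the individual components have an asymmetry built in, such as a triangular decay term (Oja & Karhunen, 1985; Sanger, 1989) or a different weighting for each output (Brockett, 1991).

The squared-variance network of Plumbley (n.d.) was presented as one of the first kind. To make its decay term local, Plumbley proposed a second phase in which unit vectors, which we call *probes*, are sent backwards and forwards through the network, one output at a time. In this paper, we ask what this implementation converges to, if each update is applied as soon as it has been calculated.

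The answer depends on a sharp condition on the timing. **If more than half of the Hebbian learning in each cycle is done in one unbroken stretch, the network finds the exact individual principal components, in the order in which the outputs are probed after that stretch.** If every stretch is shorter than half, it does not converge to the components. If in addition no two probes are exactly half a cycle apart, it does not converge at all: the basis moves around the principal subspace for ever.

We prove this for any number of outputs, with the Hebbian term averaged over the input, for every sufficiently small constant update factor $\eta$ and almost all initial weights with $\eta\|W\|^2\le 1/2$. The input covariance must be nonsingular, with simple leading eigenvalues. For single input samples we prove a version in the limit $\eta\to0$, under moment conditions which include Gaussian inputs. A longest stretch of exactly one half is treated only in an example.

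## 2 Two-phase PCA algorithms

The network has $N$ inputs and $M$ outputs $y=Wx$, with $2\le M\le N$. We use the eigenvectors of $\Sigma=E(xx^T)$ as input coordinates, and assume throughout that

$$\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_N),\qquad \lambda_1>\dots>\lambda_M>\lambda_{M+1}\ge\dots\ge\lambda_N>0 .$$

Write $G=WW^T$ and $H=G^{-1}$, with entries $g_{ij}$ and $h_{ij}$. The norm $\|\cdot\|$ is the Frobenius norm, and $W^{(1)}$ and $W^{(2)}$ are the first $M$ and the last $N-M$ columns of $W$.

The squared-variance o.d.e. is

$$dW/dt=f(W)=W\Sigma-GW. \tag{1}$$

Plumbley showed that $W\Sigma^{-1}W^T\to I$ from any start of full rank. With $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_M)$ and $W_*=[\Lambda^{1/2},0]$, the principal solutions form the manifold

$$\mathcal M=\{QW_*:Q\in O(M)\}.$$

Since $f(QW)=Qf(W)$, the o.d.e. has no preference among them.

The backward-forward implementation uses two types of step. A *Hebbian step* of weight $\sigma>0$ is

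$$\Delta W=\eta\sigma E(yx^T)=\eta\sigma W\Sigma. \tag{2}$$

For *probe $i$* we take the $i$th unit vector $e_i$, form $x_b=W^Te_i$ and $y_{bf}=Wx_b$, and apply

$$\Delta W=-\eta\, y_{bf}x_b^T=-\eta\, Ge_ie_i^TW. \tag{3}$$

A *schedule* is a finite list of steps which contains each probe once, and Hebbian steps of total weight 1. The list is repeated periodically. One cycle defines a polynomial map

$$W_{n+1}=F(W_n),\qquad F(W)=W+\eta f(W)+\eta^2f_2(W)+O(\eta^3), \tag{4}$$

so every schedule has the same o.d.e. (1).

Let $\theta_{ij}$ be the total Hebbian weight from probe $i$ to the next occurrence of probe $j$. Define the skew-symmetric matrix $C$ by

$$c_{ij}=\theta_{ji}-\theta_{ij}=1-2\theta_{ij}\qquad(i\ne j).$$

We number the outputs in their cyclic order of probing, and call $\tau_i=\theta_{i,i+1}$ the *gaps*, with indices taken modulo $M$. The gaps sum to 1. We start the numbering so that $\tau_M$ is the longest. Table 1 gives some examples.

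| Schedule | $\tau_M$ | $c_{ij}$ for $i<j$ | Behaviour |
|---|---|---|---|
| All probes consecutive | $1$ | $1$ | finds the ordered components |
| Evenly spaced, $M$ odd | $1/M$ | $1-2(j-i)/M$ | does not converge |
| Evenly spaced, $M\ge4$ even | $1/M$ | $1-2(j-i)/M$ | does not converge to the components |

Table 1: Some schedules, and their behaviour under the conditions of Theorem 1.

The closest earlier convergence result is that of Gao, Li & Lu (2021). They obtain the individual eigenvectors by replacing $G$ in (1) with its triangular part. Here (1) is unchanged, and every probe acts on every output.

Slow drift along a manifold of solutions has been studied mainly as an effect of noise (Katzenberger, 1991; Li, Wang & Arora, 2022). In subspace networks, Pashakhanloo (2025) finds a rotational diffusion, and Pashakhanloo & Zavatone-Veth (2026) find a directed drift of scale in autoencoders. Our drift is deterministic, and combines two known mechanisms. First, the order of small updates matters at second order, through commutators (see e.g. Sweeney, 2026). Second, a loop of symmetric transformations produces a rotation, known as its holonomy (Uhlmann, 1986; Abdelgalil & Georgiou, 2024). Our contribution is to find the resulting flow, a Lyapunov function for it, and the threshold for global convergence.

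## 3 Squared-variance algorithm with cyclic probes

**Theorem 1** *There are $\eta_0,\delta>0$, depending only on $\Sigma$ and the schedule, such that the following holds for $0<\eta<\eta_0$ and almost every $W_0$ with $\eta\|W_0\|^2\le1/2$. The row space of $W_n$ converges to the principal subspace, and $W_n$ is eventually within $O(\eta)$ of $\mathcal M$. Moreover:*

*(a) If $\tau_M>1/2$, then $W_n$ converges geometrically to a matrix whose $i$th row is an exact multiple of the $i$th eigenvector of $\Sigma$. The limiting outputs are uncorrelated, with variances $\lambda_i^2+O(\eta)$.*

*(b) If $\tau_M<1/2$, then $W_n$ does not converge to a matrix whose rows are eigenvectors of $\Sigma$. If also $\theta_{ij}\neq1/2$ for all $i\ne j$, the set of limit points of $W_n$ has diameter at least $\delta$.*

The proof uses four lemmas. Constants, including those in $O(\cdot)$, do not depend on $\eta$ or $W_0$.

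**Lemma 1** *Suppose that $\eta$ is small, $\eta\|W_0\|^2\le1/2$, and $W_0^{(1)}$ is nonsingular. Then the row space of $W_n$ converges to the principal subspace, and $\limsup_n\mathrm{dist}(W_n,\mathcal M)=O(\eta)$.*

**Proof** Probe $i$ acts by

$$G\mapsto G-\eta(2-\eta g_{ii})\,Ge_ie_i^TG,\qquad H\mapsto H+\frac{\eta(2-\eta g_{ii})}{(1-\eta g_{ii})^2}\,e_ie_i^T. \tag{5}$$

Let $m=\mathrm{Tr}\,G$ at the start of a cycle, and suppose $\eta m\le1/2$. The Hebbian steps together multiply the trace by at most $e^{2\eta\lambda_1}\le1+3\eta\lambda_1\le3/2$. By (5) and induction on the steps, $\eta\,\mathrm{Tr}\,G\le3/4$ throughout the cycle.

Let $\gamma_i=\|Ge_i\|$ just before probe $i$, and let $\gamma=\max_i\gamma_i$. At that moment row $i$ has length $\sqrt{g_{ii}}\le\sqrt\gamma$. The probe reduces the trace by at least $\eta\gamma_i^2$, and moves each row by at most $\eta\gamma_i\sqrt{g_{ii}}\le\sqrt\gamma$. Hebbian steps never shorten a row, so every row began the cycle with length at most $M\sqrt\gamma$. Hence $m\le M^3\gamma$, and the next value of $m$ satisfies

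$$m'\le(1+3\eta\lambda_1)m-\eta m^2/M^6 .$$

Put $R=4\lambda_1M^6$ and take $4R\eta\le1$. Then $m'\le(1-\eta\lambda_1)m$ if $m\ge R$, and $m'\le2R$ otherwise. So $\eta m\le1/2$ persists, and eventually $m\le2R$.

A probe multiplies $W$ on the left by a matrix of determinant $1-\eta g_{ii}\ge1/4$. It therefore keeps $W^{(1)}$ nonsingular and leaves $(W^{(1)})^{-1}W^{(2)}$ unchanged. A Hebbian step multiplies the entry of this matrix indexed by $a\le M<b$ by $(1+\eta\sigma\lambda_b)/(1+\eta\sigma\lambda_a)<1$. So the row space converges, and $W_n^{(2)}\to0$.

By (5), a probe adds at most $32\eta$ to $\mathrm{Tr}\,H$, while a Hebbian step divides it by at least $1+\eta\sigma\lambda_N$. Over a cycle,

$$\mathrm{Tr}\,H'\le\mathrm{Tr}\,H/(1+\eta\lambda_N)+32M\eta,$$

so $\limsup\mathrm{Tr}\,H\le R'=64M/\lambda_N$.

The set of limit points of $W_n$ is compact, and $F$ maps it onto itself. On this set $I/R'\preceq G\preceq2RI$. Following Plumbley, consider $D=I-W\Sigma^{-1}W^T$. From (4),

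$$D'=D-\eta(GD+DG)+O(\eta^2),\qquad\text{so}\qquad\|D'\|\le(1-2\eta/R')\|D\|+O(\eta^2).$$

Taking maxima over the limit set gives $\|D\|=O(\eta)$ there. Since also $W^{(2)}=0$ there, $W^{(1)}\Lambda^{-1/2}$ is within $O(\eta)$ of an orthogonal matrix. **QED.**

We next find the motion along $\mathcal M$. The normal space at $W_*$ is $\mathcal N=\{Y:YW_*^T\text{ is symmetric}\}$. Near $\mathcal M$ we can use smooth coordinates $W=Q(W_*+\eta Z)$, with $Q\in O(M)$ and $Z\in\mathcal N$.

For $G=Q\Lambda Q^T$, let $\Omega(Q)$ be the unique solution of

$$H\Omega+\Omega H=C\circ G, \tag{6}$$

where $\circ$ is the entrywise product. This solution is skew-symmetric.

**Lemma 2** *There are a positive definite self-adjoint operator $\Gamma$ on $\mathcal N$ and a smooth function $Z_0(Q)$ such that, with $V=Z-Z_0(Q)$, one cycle acts by*

$$Q'=\exp\!\big(\eta^2\Omega(Q)+\eta^3R_1\big)Q,\qquad V'=(I-\eta\Gamma)V+\eta^2R_2. \tag{7}$$

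*For $V$ in any fixed ball and $\eta$ small, $R_1$, $R_2$ and their first derivatives in $(Q,V)$ are bounded uniformly in $\eta$.*

**Proof** The field $f$ is minus the gradient of $\frac14\|\Sigma-W^TW\|^2$. The Hessian of this cost at $W_*$ is the quadratic form

$$\tfrac12\big\|\Lambda^{1/2}Y^{(1)}+Y^{(1)T}\Lambda^{1/2}\big\|^2+\sum_{a\le M<b}(\lambda_a-\lambda_b)Y_{ab}^2,$$

which vanishes exactly on the tangent space of $\mathcal M$. So the Hessian restricts to a positive definite operator $\Gamma$ on $\mathcal N$.

Split $f_2(QW_*)=\tilde\Omega QW_*+QY_0$, with $\tilde\Omega$ skew-symmetric and $Y_0\in\mathcal N$. Then (4) gives

$$F\big(Q(W_*+\eta Z)\big)=e^{\eta^2\tilde\Omega}Q\big(W_*+\eta(Z-\eta\Gamma Z+\eta Y_0)\big)+\eta^3R_0,$$

with $R_0$ smooth in $(Q,Z,\eta)$. Passing to coordinates, and taking $Z_0=\Gamma^{-1}Y_0$, gives (7) with $\tilde\Omega$ in place of $\Omega$.

To identify $\tilde\Omega$, start a cycle at $W=QW_*$, and let $\Delta_s$ be the increment in its $s$th step. Both (2) and (3) multiply the current weights on the right by a symmetric matrix, namely $I+\eta\sigma\Sigma$ or $I-\eta x_bx_b^T$. Hence $\Delta_s(W+\sum_{r<s}\Delta_r)^T$ is symmetric. Summing over $s$, we get

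$$F(W)W^T-WF(W)^T=\sum_{r<s}\big(\Delta_r\Delta_s^T-\Delta_s\Delta_r^T\big).$$

The left side is $\eta^2(\tilde\Omega G+G\tilde\Omega)+O(\eta^3)$. Since $W\Sigma=GW$ on $\mathcal M$, we have $\Delta_s=\eta GX_sW+O(\eta^2)$, where $X_s=\sigma I$ for a Hebbian step and $X_s=-e_ie_i^T$ for probe $i$. Comparing terms in $\eta^2$, and multiplying on both sides by $H$,

$$H\tilde\Omega+\tilde\Omega H=\sum_{r<s}(X_rGX_s-X_sGX_r).$$

The $X_s$ are diagonal, so entry $(i,j)$ on the right is a multiple of $g_{ij}$. Suppose probe $i$ precedes probe $j$ in the list, and let $t_i,t_j$ be the total Hebbian weights before them. The contributions to the multiple are:

- $0$ from pairs of Hebbian steps;
- $2t_i-1$ from probe $i$ paired with the Hebbian steps;
- $1-2t_j$ from probe $j$ paired with the Hebbian steps;
- $1$ from the two probes together.

The total is $1-2(t_j-t_i)=c_{ij}$. By skew-symmetry this determines every entry, so $\tilde\Omega=\Omega$. **QED.**

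On the slow time scale $T=n\eta^2$, we are therefore led to the o.d.e.

$$dQ/dT=\Omega(Q)Q,\qquad\text{for which}\qquad dG/dT=\Omega G-G\Omega. \tag{8}$$

When the probes are consecutive, $C\circ G$ is the strict upper triangle of $G$ minus its strict lower triangle. Using this matrix in place of $\Omega$ would give the full symmetric Toda flow (Deift, Li, Nanda & Tomei, 1986), which sorts eigenvalues. Our flow differs in both the coefficients $c_{ij}$ and the left side of (6). A cost function built from $G^{-2}$ deals with both.

**Lemma 3** *Suppose that $\tau_M>1/2$. Choose $\nu_k>\tau_k$ for $1\le k<M$ with $\sum_k\nu_k<1/2$, and let*

$$J(Q)=\sum_i d_i\,(G^{-2})_{ii},\qquad d_i=\sum_{k<i}\nu_k,\qquad G=Q\Lambda Q^T.$$

*Then $dJ/dT>0$ along (8), except where $Q$ is a signed permutation matrix.*

**Proof** From (6) and (8),

$$d(H^2)/dT=\Omega H^2-H^2\Omega=(C\circ G)H-H(C\circ G).$$

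Taking diagonal entries,

$$dJ/dT=-2\sum_{i<j}(d_j-d_i)\,c_{ij}\,g_{ij}h_{ij}.$$

For $a<b\le M$, let $v^{ab}$ be the vector with entries $Q_{ia}Q_{ib}$. These entries sum to zero. Expanding $G$, $H$ and $I=I\circ I$ in the columns of $Q$ gives

$$G\circ H-I=\sum_{a<b}\frac{(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b}\,v^{ab}(v^{ab})^T,$$

which is a form of the inequality $G\circ G^{-1}\succeq I$ of Fiedler (1961). Therefore

$$\frac{dJ}{dT}=2\sum_{a<b}\frac{(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b}\,\Psi(v^{ab}),\qquad \Psi(v)=-\sum_{i<j}(d_j-d_i)(1-2\theta_{ij})v_iv_j.$$

Let $v$ have zero sum, and put $S_k=v_1+\dots+v_k$ for $k<M$. For $i<j$, the quantities $d_j-d_i$ and $\theta_{ij}$ are the sums of $\nu_k$ and of $\tau_k$ over $i\le k<j$. Summation by parts gives

$$\sum_{i<j}(d_j-d_i)v_iv_j=-\sum_k\nu_kS_k^2,$$

$$\sum_{i<j}(d_j-d_i)\theta_{ij}v_iv_j=-\Big(\sum_k\nu_kS_k\Big)\Big(\sum_k\tau_kS_k\Big).$$

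Since $0\le\tau_k<\nu_k$, the Cauchy–Schwarz inequality now yields

$$\Psi(v)\ge\sum_k\nu_kS_k^2-2\Big(\sum_k\nu_k|S_k|\Big)^2\ge\Big(1-2\sum_k\nu_k\Big)\sum_k\nu_kS_k^2 .$$

This is positive unless $v=0$. All the $v^{ab}$ vanish only if each row of $Q$ has a single non-zero entry. **QED.**

The signed permutations correspond to exact fixed points of $F$. Let $A(\lambda)=\prod(1+\eta\sigma\lambda)$, taken over the Hebbian steps of a cycle. Let $A_{ij}(\lambda)$ be the same product over the steps from probe $i$ to the next probe $j$. For a signed permutation $P$, write

$$P\Lambda P^T=\mathrm{diag}(\mu_1,\dots,\mu_M),\qquad A_i=A(\mu_i),\qquad p_i=1-1/A_i.$$

Suppose the rows of $W$ are positive multiples of those of $PW_*$. They are orthogonal, so probe $i$ only scales row $i$, by $1-\eta g_{ii}$. Hence exactly one such $W$ is fixed: the one with $\eta g_{ii}=p_i$ just before probe $i$. We call it the *axis state* $W_P$. Its rows have squared lengths $\mu_i+O(\eta)$.

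**Lemma 4** *For any $\eta>0$, the eigenvalues of the Jacobian of $F$ at $W_P$ are the numbers $3-2A_i$, the numbers $A(\lambda_b)/A_i$ for $b>M$, and, for each pair $\{i,j\}$, the two roots of*

$$(z-1/A_i)(z-1/A_j)=p_ip_j\rho_{ij}\,z,\qquad \rho_{ij}=\frac{A_{ij}(\mu_i)A_{ji}(\mu_j)}{A_{ij}(\mu_j)A_{ji}(\mu_i)}. \tag{9}$$

*These roots are positive, the smaller is less than 1, and the larger minus 1 has the sign of $\rho_{ij}-1$. If $c_{ij}\neq0$ and $\eta$ is small, this is the sign of $c_{ij}(\mu_j-\mu_i)$.*

**Proof** A perturbation of row $i$ along its own axis is multiplied in one cycle by $A_i(1-3p_i)=3-2A_i$. A perturbation along input axis $b>M$ is multiplied by $(1-p_i)A(\lambda_b)$.

The remaining perturbations separate into pairs. Let $u_i,u_j$ be the unit vectors along rows $i,j$ of $W_P$, and perturb the directions of these rows to $u_i+\alpha u_j$ and $u_j+\beta u_i$. To first order, probe $i$ replaces $\beta$ by $\beta-p_i(\alpha+\beta)$, probe $j$ replaces $\alpha$ by $\alpha-p_j(\alpha+\beta)$, and the other probes change neither.

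The eigenvalues do not depend on where the cycle starts. Starting at probe $i$, the cycle acts on $(\alpha,\beta)^T$ by

$$\begin{pmatrix}r'&0\\0&1/r'\end{pmatrix}\begin{pmatrix}1/A_j&-p_j\\0&1\end{pmatrix}\begin{pmatrix}r&0\\0&1/r\end{pmatrix}\begin{pmatrix}1&0\\-p_i&1/A_i\end{pmatrix},$$

where $r=A_{ij}(\mu_j)/A_{ij}(\mu_i)$ and $r'=A_{ji}(\mu_j)/A_{ji}(\mu_i)$. The determinant is $1/(A_iA_j)$. Since $rr'=A_j/A_i$, the trace is $1/A_i+1/A_j+p_ip_jr'/r$. This gives (9).

The characteristic polynomial is positive at $0$, negative at $1/A_i$, and equal to $p_ip_j(1-\rho_{ij})$ at $1$. This locates the roots. Finally, $\log\rho_{ij}=\eta c_{ij}(\mu_j-\mu_i)+O(\eta^2)$. **QED.**

**Proof of Theorem 1** Discard the null set on which $W_0^{(1)}$ is singular. Lemma 1 gives the first assertion, and shows that (7) eventually applies with $V_n$ in a fixed ball. We proceed in four steps.

*Step 1: unstable axis states attract only null sets.* The Jacobian of $F$ at $0$ is right multiplication by $A(\Sigma)$. So its determinant is a non-zero polynomial in $W$, and preimages of null sets under $F$ are null.

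For small $\eta$, Lemma 4 shows that $F$ is a local diffeomorphism at $W_P$. If there is an eigenvalue greater than 1, the centre-stable manifold theorem (Shub, 1987, Theorem III.7) says that the points whose forward orbits stay near $W_P$ lie in a submanifold of positive codimension. The points whose orbits converge to $W_P$ lie in the countably many preimages of this submanifold, so they form a null set.

*Step 2: if $c_{ij}\ne0$ for all $i\neq j$, there is $\delta_1>0$, independent of $\eta$, such that an orbit with $Q_n$ eventually within $\delta_1$ of $P$ converges to $W_P$.* The state $W_P$ has coordinates $(P,V_P)$, with $V_P=O(1)$. Put $Q=e^qP$ and $v=V-V_P$. By (6), $\Omega=\mathcal Tq+O(\|q\|^2)$, where

$$(\mathcal Tq)_{ij}=c_{ij}\frac{\mu_i\mu_j(\mu_j-\mu_i)}{\mu_i+\mu_j}\,q_{ij}. \tag{10}$$

The operator $\mathcal T$ is self-adjoint and invertible on skew-symmetric matrices.

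Since $W_P$ is fixed and $\Omega(P)=0$, both remainders in (7) vanish at $(P,V_P)$. Writing $e=\|q\|+\|v\|$, we have

$$q'=q+\eta^2\mathcal Tq+O(\eta^2\|q\|^2+\eta^3e),\qquad v'=(I-\eta\Gamma)v+O(\eta^2e).$$

So for some $\kappa>0$, the change in $\|v\|^2-\langle q,\mathcal Tq\rangle$ over one cycle is at most

$$-2\kappa\big(\eta\|v\|^2+\eta^2\|q\|^2\big)+O\big(\eta^2e\|v\|+\eta^2\|q\|^3+\eta^3e^2\big).$$

Use $2\eta^2\|q\|\|v\|\le\eta^{3/2}\|v\|^2+\eta^{5/2}\|q\|^2$. For small $\delta_1$ and $\eta$, the change is then at most $-\kappa(\eta\|v\|^2+\eta^2\|q\|^2)$. The function is bounded along the orbit, so $q$ and $v$ tend to zero. We also take $\delta_1$ small enough that the closed $\delta_1$-balls about the signed permutations are disjoint.

*Step 3: part (a).* Here $\theta_{ij}\le1-\tau_M<1/2$, so $c_{ij}>0$ for $i<j$. By (7), each cycle moves $Q$ by $O(\eta^2)$ and changes $J$ by $\eta^2\,dJ/dT+O(\eta^3)$. Moving from distance $\delta_1/2$ to distance $\delta_1$ from a signed permutation takes at least a constant times $\eta^{-2}$ cycles. By Lemma 3, these cycles increase $J$ by at least some $j_0>0$ independent of $\eta$.

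Choose $\delta_2<\delta_1/2$ so that $J$ varies by less than $j_0/3$ on each $\delta_2$-ball about a signed permutation. For small $\eta$, every cycle which starts outside these balls increases $J$ by at least a constant times $\eta^2$. Since $J$ is bounded, the orbit visits the balls infinitely often.

Consider two successive visits, to the balls about $P$ and $P'$. If the orbit stays in the $\delta_1$-ball about $P$ between them, then $P'=P$. Otherwise

$$J(P')\ge J(P)+j_0/3-O(\eta^2)>J(P).$$

The second case can occur only finitely often, so by Step 2 the orbit converges to an axis state.

If $\mu_i<\mu_j$ for some $i<j$, that state is unstable by Lemma 4, and Step 1 excludes it for almost every $W_0$. Otherwise $\mu_i=\lambda_i$ for all $i$. All the eigenvalues then lie inside the unit circle, so convergence is geometric. The output covariance $W_P\Sigma W_P^T$ is diagonal, with entries $\lambda_i^2+O(\eta)$.

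*Step 4: part (b).* Now $c_{i,i+1}=1-2\tau_i>0$ for every $i$ modulo $M$. The $\mu_i$ cannot decrease all the way round a cycle, so by Lemma 4 every axis state is unstable. By Lemma 1, a limit of $W_n$ whose rows are eigenvectors would be an axis state. Step 1 therefore gives the first claim.

If no $\theta_{ij}$ equals $1/2$, Steps 1 and 2 show that almost every orbit has $Q_n$ outside all the $\delta_1$-balls infinitely often. There $G$ is not diagonal, so by (6) and compactness $\|\Omega(Q_n)\|$ is at least a positive constant. For $T=k\eta^2$, equation (7) gives

$$Q_{n+k}-Q_n=T\,\Omega(Q_n)Q_n+O(T^2+T\eta).$$

Take $T$ close to a sufficiently small constant. Then $\|Q_{n+k}-Q_n\|$ exceeds a positive constant infinitely often. Since $W_n=Q_nW_*+O(\eta)$, the second claim follows. **QED.**

## 4 Implementation with sampled inputs, and examples

In practice (2) would be replaced by $\Delta W=\eta\sigma yx^T$, with a new sample at each step. The weights then fluctuate at order $\sqrt\eta$, which is much larger than the drift in one cycle. Even so, the same slow o.d.e. applies.

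**Theorem 2** *Suppose that each Hebbian step uses an independent copy of $x$. Suppose that $x$ has finite moments of all orders, and that $E(x_ax_bx_c^2)=0$ for $a<b\le M$ and all $c$. Then for each $W_0$ with $W_0^{(1)}$ nonsingular there is a solution $Q(\cdot)$ of (8) such that, for every $T>0$,*

$$W_{\lfloor T/\eta^2\rfloor}\to Q(T)W_*\quad\text{in probability as }\eta\to0 .$$

*For almost every $W_0$, this solution behaves as follows as $T\to\infty$. If $\tau_M>1/2$, it converges to a diagonal matrix of signs. If $\tau_M<1/2$, it does not converge to a signed permutation, and if also no $\theta_{ij}$ equals $1/2$, it does not converge at all.*

**Proof** Along (1), $W^{(1)}$ stays nonsingular and $(W^{(1)})^{-1}W^{(2)}$ decays exponentially. Since also $W\Sigma^{-1}W^T\to I$, the solution approaches $\mathcal M$.

We use the following standard fact (Falconer, 1983). If a smooth flow has a compact manifold of equilibria whose transverse eigenvalues have negative real parts, then every orbit in its basin converges, and the limit is a smooth function of the initial point. Write this limit as $\Phi(W)W_*$. Following Katzenberger (1991), we track $\Phi(W_n)$.

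We have $\Phi(QW)=Q\Phi(W)$ and $D\Phi\,f=0$. Differentiating the second identity on $\mathcal M$ shows that $D\Phi$ annihilates normal vectors there.

One sampled cycle gives

$$W'=W+\eta\big(f(W)+W\Xi\big)+\eta^2\hat f_2+O(\eta^3),\qquad \Xi=\sum_s\sigma_s\big(x^{(s)}x^{(s)T}-\Sigma\big),$$

where the remainder bound holds in every $L^p$, uniformly for bounded $W$. Each term of $\hat f_2$ involves two different steps, so $E\hat f_2=f_2$.

Over $t/\eta$ cycles, with $t$ fixed, the accumulated noise has variance $O(\eta)$, and the iterates follow (1) in probability. Let $t\to\infty$ sufficiently slowly as $\eta\to0$, and restart the process at that time. We may then assume that the initial state tends to $Q(0)W_*$, where $Q(0)=\Phi(W_0)$.

Let $\ell=\mathrm{dist}(W,\mathcal M)^2$. Fix a small tube $\ell<\epsilon$ on which $D\ell\,f\le-\kappa\ell$ for some $\kappa>0$, and stop the process when it leaves the tube. Outside a slightly larger tube, modify $\Phi$ and $\ell$ to be smooth and bounded with bounded derivatives, keeping $\ell\ge\epsilon$. Inside the tube, Taylor's formula gives

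$$E(\ell'^2\mid W)-\ell^2\le-2\kappa\eta\ell^2+O(\eta^2\ell+\eta^3)\le-\kappa\eta\ell^2+O(\eta^3). \tag{11}$$

Summing (11) over at most $T/\eta^2$ cycles shows that the probability of stopping is $O(\ell_0^2+\eta)\to0$. It also shows that $\eta^2E\sum_n\ell_n^2=O(\eta)$, where the sum runs up to stopping. Iterating (11) shows that the final value of $\ell$ tends to zero in probability.

The conditional mean increment of $\Phi$ is

$$\eta^2\Big(D\Phi\,f_2+\tfrac12E\,D^2\Phi(f+W\Xi,\,f+W\Xi)\Big)+O(\eta^3).$$

At $QW_*$ the first term in brackets is $\Omega(Q)Q$, by the proof of Lemma 2. The second is $\frac12Q\,E\,U(\Xi)$, where $U(\Xi)=D^2\Phi(W_*)(W_*\Xi,W_*\Xi)$. We claim that $E\,U(\Xi)=0$.

Since $W_*\Xi$ is normal and $\Phi$ is orthogonal, $U$ is skew-symmetric. If $S$ is a diagonal matrix of signs with leading $M\times M$ block $S_1$, then $\Phi(S_1WS)=S_1\Phi(W)S_1$, so $U(S\Xi S)=S_1U(\Xi)S_1$. For $a\ne b$, the entry $U_{ab}$ therefore contains only products of two entries of $\Xi$ whose four indices are $a,b,c,c$ in some order. Each such product has mean $\sum_s\sigma_s^2E(x_ax_bx_c^2)=0$, which proves the claim.

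The increments of $\Phi$ thus have conditional mean $\eta^2\big(\Omega(\Phi)\Phi+O(\sqrt\ell+\eta)\big)$. Their conditional variance is $O(\eta^2\ell+\eta^4)$, because $W\Xi$ is normal on $\mathcal M$. By Hölder's inequality, $\eta^2E\sum\sqrt{\ell_n}$ and $\eta^2E\sum\ell_n$ tend to zero. Doob's and Gronwall's inequalities now give the stated limit.

It remains to consider (8). If $\tau_M>1/2$, every solution converges to a signed permutation by Lemma 3, and by (10) all but the diagonal ones are unstable. If $\tau_M<1/2$, all the signed permutations are unstable, as in Step 4. They are the only equilibria when no $\theta_{ij}$ equals $1/2$. Unstable equilibria attract null subsets of $O(M)$, and the preimages of these under $\Phi$ are null because $\Phi(QW)=Q\Phi(W)$. **QED.**

We finish with two examples for the averaged step (2), each with two outputs.

First, take one Hebbian step followed by both probes. Then $\rho_{12}=A_2/A_1$, so by Lemma 4 the ordered state is linearly stable exactly when $\eta\lambda_1<1$, and the reversed state is always unstable. For the variances $3,2,1$ and $\eta=0.05$ of Plumbley's two-output simulation, the subspace error contracts by $0.955$ per cycle, while the larger root of (9) is $0.9975$. The time constants are about 21 and 400 cycles. A run stopped once the subspace had settled would therefore show little of the ordering.

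Second, alternate the two probes with single Hebbian steps of weight $1/2$, so that $\tau_M=1/2$. Let $B=I+\eta\Sigma/2$ and $A_l=(1+\eta\lambda_l/2)^2$. For $k\in[A_2,A_1]$, put

$$k'=\frac{A_1A_2}{k},\qquad \gamma=\sqrt{A_1+A_2-k-k'},\qquad m_l=\frac{1-1/A_l}{\eta(A_1-A_2)},$$

and define two vectors in the principal plane,

$$u=\Big(\sqrt{m_1(A_1-k)},\ \sqrt{m_2(k-A_2)}\Big),\qquad v=\Big(\sqrt{m_1(A_1-k')},\ -\sqrt{m_2(k'-A_2)}\Big).$$

Using $(A_l-k)(A_l-k')=A_l\gamma^2$, direct substitution gives

$$\eta\|v\|^2=1-1/k,\qquad \eta\|u\|^2=1-1/k',\qquad \eta\,u^TBv=\gamma,$$

$$Bu-\gamma v=k'B^{-1}u,\qquad Bv-\gamma u=kB^{-1}v.$$

Starting with probe 1, the four steps therefore move the two rows through

$$(v,\,Bu/k')\to(v/k,\,B^{-1}u)\to(Bv/k,\,u)\to(B^{-1}v,\,u/k')\to(v,\,Bu/k').$$

So at the threshold this schedule has a whole arc of exact fixed points, joining the ordered state at $k=A_1$ to the reversed state at $k=A_2$.

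## 5 Conclusions

We have shown that, for small update factors and simple leading eigenvalues, the timing of the probes decides what the two-phase squared-variance network computes. Schedules with the same o.d.e. can find the ordered principal components, or can move among the bases of the principal subspace without ever settling. The dividing line is a Hebbian phase of one half of the cycle. Above it, a local network whose outputs all obey the same rule performs full PCA, and the order of probing supplies the only asymmetry.

We have not classified the schedules which lie exactly on the threshold. Below it, we have not excluded convergence to a basis other than the eigenvectors when two probes are half a cycle apart. For sampled inputs, our result concerns the limit $\eta\to0$ only.
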